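# Error Coordinates Simplify Circular Predictive Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circular predictive coding network relaxes an energy defined on a loop of layers. Salvatori and Forasassi proved that, when the layers are contractions, this relaxation finds the fixed point of a deep equilibrium model, and that equilibrium propagation recovers the implicit gradient of that model. Their proof treats stationary points, convergence and learning by separate arguments. We replace these with one change of variables. Prescribing the prediction errors amounts to adding a bias to each layer, and a bias does not change a Lipschitz constant. The errors are therefore global coordinates, in which the energy is $\frac12\|b\|^2$. The chain rule then shows that (i) the only stationary point is the fixed point of the equilibrium model; (ii) the gradient flow reaches it exponentially fast from every initialization; and (iii) the weight update is exactly the implicit gradient of a biased model, whose biases vanish with the nudge.

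## 1 Introduction

Predictive coding (PC) trains a network by relaxing a sum of squared local prediction errors. On a feedforward network, the relaxation returns the forward pass, and the weight update approximates backpropagation [2]. Salvatori and Forasassi [1] established the analogous facts for a network whose layers form a loop, with a deep equilibrium model (DEQ) [3] in place of the feedforward network. Their main theorem concerns inference: the energy has one stationary point, this point is the DEQ fixed point, and the gradient flow converges to it. A companion theorem concerns learning.

The proof in [1] works with the neural activities, in which the energy need not be convex. It removes the output vertex, introduces a second contraction on the joint state of the loop, and matches the fixed points of the two contractions. It then inverts the Jacobian of the residual, proves a growth estimate, and studies the limit sets of the flow. Learning requires a further analysis of the Hessian. This raises the following question:

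> **Question.** Is there a single property of the loop from which inference and learning both follow directly?

We show that there is: *every vector of prediction errors is produced by exactly one state, which depends smoothly on it.* For feedforward networks, this is the reparameterization of Goemaere et al. [4]. On a loop, it follows from the same fixed-point argument that defines the DEQ. Our contributions are as follows:

- We prove the inference theorem of [1] in full, from one short lemma and the chain rule. The proof also gives an exponential rate, and needs $C^1$ maps where [1] asks for $C^2$.
- We obtain the learning theorem from the same coordinates, without computing the Hessian of the energy. The result is an identity at nonzero nudging, and it gives the usual bias estimates with one derivative fewer than in [1].

## 2 Background

### 2.1 Circular Predictive Coding Networks

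The network has value nodes $x_1,\dots,x_L$ on a loop, with $x_0:=x_L$, and an output node $x_{\mathcal O}$. Together they form the state $x\in\mathbb R^N$. Node $i$ is predicted from node $i-1$ by a map $\phi_i$, and the output is predicted from $x_L$ by a decoder $d$. The clamped input and its embedding are absorbed in $\phi_L$. All maps, including the embedding, depend on parameters $\theta$, which we omit when they are fixed. The errors and the energy are

$$
\varepsilon_i(x)=x_i-\phi_i(x_{i-1}),\qquad 
\varepsilon_{\mathcal O}(x)=x_{\mathcal O}-d(x_L),\qquad 
E(x)=\tfrac12\|\varepsilon(x)\|^2, \tag{1}
$$

where $\varepsilon:\mathbb R^N\to\mathbb R^N$ stacks all the errors. Norms are Euclidean, or the induced operator norms, and $J_g$ is the Jacobian of a map $g$.

**Inference.** The state follows the gradient flow $\dot x=-\nabla_xE(x)$. A stationary point $x^*$ of $E$ is called a free equilibrium.

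**Learning.** Fix a target, and let $C(x)$ be the cost of the output $x_{\mathcal O}$. Equilibrium propagation (EP) [5] perturbs the energy to $F_\beta=E+\beta C$, finds the stationary point $x^\beta$ of $F_\beta$ near $x^*$, and forms

$$
G_{\rm EP}(\beta)=\frac{\partial_\theta E(\theta,x^\beta)-\partial_\theta E(\theta,x^*)}{\beta}.
$$

The centered estimator [6] is $G^{\rm c}_{\rm EP}(\beta)=\frac12\big(G_{\rm EP}(\beta)+G_{\rm EP}(-\beta)\big)$.

### 2.2 Deep Equilibrium Models

The DEQ with the same layers solves $z=f(z)$, where $f=\phi_L\circ\dots\circ\phi_1$, and outputs $d(z)$. Its latent variables are the values taken along one pass from $z$. When $I-J_f(z)$ is invertible, the fixed point continues smoothly to nearby parameters. The cost along this continuation is the loss $\mathcal L(\theta)$, and $\nabla_\theta\mathcal L$ is the *implicit gradient*.

## 3 Methods

We ask which states have a prescribed error vector $b=(b_1,\dots,b_L,b_{\mathcal O})$. By (1), the equation $\varepsilon(x)=b$ reads

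$$
x_i=\phi_i(x_{i-1})+b_i\quad(1\le i\le L),\qquad x_{\mathcal O}=d(x_L)+b_{\mathcal O}. \tag{2}
$$

These are the equilibrium equations of a *biased DEQ*, whose layer map is

$$
f_b=(\phi_L+b_L)\circ\dots\circ(\phi_1+b_1). \tag{3}
$$

If the layers are contractions, so is $f_b$, however large $b$ is. Hence (2) has a unique solution $X(b)$, and

$$
E\big(\theta,X(\theta,b)\big)=\tfrac12\|b\|^2. \tag{4}
$$

Differentiating (4) in $b$ gives the inference theorem, and differentiating it in $\theta$ gives the learning theorem. The coordinates serve only the analysis: the dynamics remains the gradient flow in the value nodes.

## 4 Theoretical Results

We state the two results here. Their formal versions and complete proofs are in Appendix A.

The $b$-derivative of (4) is $b=J_X(b)^\top\nabla_xE$. So the gradient can vanish only when the errors do, and on bounded sets it is at least proportional to them. This gives the main theorem of [1], with a rate.

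**Theorem 1 (Inference).** *Suppose that the layers and the decoder are $C^1$, and that each layer is $q$-Lipschitz with $q<1$. Then:*

1. *$E$ has exactly one stationary point $x^*$, which is its global minimizer and has zero energy;*
2. *$x^*_L$ is the only fixed point of $f$, and the nodes of $x^*$ are the latent variables and the output of the DEQ;*
3. *every trajectory of the gradient flow converges to $x^*$ exponentially fast.*

For learning, let $\mathcal L(\theta,b)=C(X(\theta,b))$ be the loss of the biased DEQ, so that $\mathcal L(\theta,0)=\mathcal L(\theta)$. The right side of (4) does not depend on $\theta$. Thus the direct effect of $\theta$ on the energy cancels its effect through the state. At a nudged equilibrium, the latter is $-\beta$ times its effect on the cost.

**Theorem 2 (Learning).** *Suppose in addition that the maps are $C^2$ jointly in parameters and states, and that $C$ is $C^2$. For small $\beta\ne0$, the nudged errors $b^\beta=\varepsilon(x^\beta)$ are $O(\beta)$, and*

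$$
G_{\rm EP}(\beta)=\nabla_\theta\mathcal L(\theta,b^\beta).
$$

*In particular, $G_{\rm EP}(\beta)$ tends to the implicit gradient of the DEQ as $\beta\to0$.*

The bias of EP is therefore exactly the change in the implicit gradient caused by shifting each layer by its own error.

**Comparison with the original proof.** The main text of [1] sketches a short argument for items 1 and 2, which propagates errors backwards around the loop. Convergence and learning are then proved separately. The table shows what happens to each step of the full proof. The one tool we use earlier than [1] is the implicit function theorem, in the form already needed to define the implicit gradient.

| Step in [1] | In error coordinates |
|---|---|
| Elimination of the output vertex (Lemma 1) | Not needed: its error is one more coordinate |
| Contraction on the joint state, and matching of fixed points (Lemmas 2, 3) | Lemma 1 below, which uses only the DEQ map |
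| Neumann series for the gradient (Theorem 3) | Derivative of (4) in $b$ |
| Growth estimate and limit sets (Proposition 1) | The same derivative; sublevel sets are images of balls |
| Positive Hessian, two linear responses, and matching with the DEQ branch (Proposition 2, Theorem 4) | Derivative of (4) in $\theta$ |

## 5 Related Works

Theorems 1 and 2 are due to [1], apart from the rate, the weaker smoothness and the identity at nonzero $\beta$. The closest precedent for our method is error-based PC [4]. It uses errors as variables in feedforward networks, where the change of variables is triangular, and shows that the equilibria are preserved. We carry this idea to a loop, where no triangular order exists, and use it to analyze the original dynamics. Meulemans et al. [7] study a squared-residual energy for equilibrium networks and read the residual as an additive control, mainly under strong nudging.

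Smooth dependence of the fixed point of a contraction on parameters is classical [8]. The differential inequality in our convergence proof is Polyak's [9]; see [10] for its use in nonlinear least squares. The EP limit goes back to Scellier and Bengio [5], and its relation to implicit differentiation is developed in [11]. In feedforward networks, the nudged errors are known to satisfy the backpropagation recursion with Jacobians taken at the nudged state [2, 12]. The identity in Theorem 2 is the counterpart of that fact on a loop.

## 6 Conclusion

Every state of a contractive circular network is the equilibrium of a biased DEQ, and its energy is half the squared norm of the bias. Both correspondences of [1] follow by differentiating this statement. As in [1], the global result concerns the exact gradient flow under a contraction hypothesis, and does not cover discretized or accelerated solvers.

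## A Formal statements and proofs

We use no result of [1]. Beyond elementary calculus, we rely on three textbook facts:

- **Banach's theorem.** A contraction of $\mathbb R^n$ has exactly one fixed point.
- **The implicit function theorem.** If $h(z,p)$ is $C^k$, $k\ge1$, and $\partial_zh$ is invertible at a zero of $h$, then the nearby zeros form the graph of a $C^k$ function $z(p)$.
- **Existence for ODEs.** A continuous vector field has a solution from every initial point. A maximal forward solution that stays in a compact set is defined for all $t\ge0$.

### A.1 Setting

**Assumption 1.** The maps $\phi_1,\dots,\phi_L$ and $d$ are $C^1$, and every $\phi_i$ is $q$-Lipschitz for some $q<1$.

This is the assumption of [1]. In particular, the decoder need not be Lipschitz.

**Lemma 1 (Error coordinates).** *Under Assumption 1, the map $\varepsilon:\mathbb R^N\to\mathbb R^N$ is a bijection, and its inverse $X$ is $C^1$.*

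*Proof.* Fix $b$. A state solves (2) exactly when $x_L$ is a fixed point of $f_b$ and the other nodes are computed from $x_L$ by (2). The map $f_b$ is $q^L$-Lipschitz, so it has exactly one fixed point $z(b)$. Hence $\varepsilon$ is a bijection.

Since $\|J_{f_b}\|\le q^L<1$, the matrix $I-J_{f_b}$ has trivial kernel. The implicit function theorem, applied to $z-f_b(z)=0$, shows that $z(b)$ is $C^1$. By (2), so are the other nodes. $\square$

### A.2 Inference

**Theorem 3 (Formal version of Theorem 1).** *Let Assumption 1 hold, and set $x^*=X(0)$.*

1. *The state $x^*$ is the only stationary point and the only global minimizer of $E$, and $E(x^*)=0$.*
2. *The node $x_L^*$ is the only fixed point of $f$. Moreover, $x_i^*=\phi_i(x_{i-1}^*)$ for all $i$, and $x^*_{\mathcal O}=d(x_L^*)$.*
3. *Every maximal solution of $\dot x=-\nabla_xE(x)$ is defined for all $t\ge0$ and satisfies*

$$
\|x(t)-x^*\|\le\kappa R\,e^{-t/\kappa^2},\qquad R=\|\varepsilon(x(0))\|,\quad \kappa=\max_{\|b\|\le R}\|J_X(b)\|.
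$$

Here $\kappa>0$, because $J_\varepsilon J_X=I$.

*Proof.* Differentiating $E(X(b))=\frac12\|b\|^2$ gives

$$
b=J_X(b)^\top\,\nabla_xE(X(b)). \tag{5}
$$

*Stationary points.* The state $X(0)$ is the only zero of $E\ge0$. It is therefore the only global minimizer, and it is stationary. By (5), no $X(b)$ with $b\neq0$ is stationary.

*Identification with the DEQ.* Item 2 is the construction in Lemma 1 at $b=0$.

*Gradient flow.* Let $b(t)=\varepsilon(x(t))$. The energy does not increase along the flow, so $b(t)$ stays in the closed ball $B$ of radius $R$. Thus $x(t)$ stays in the compact set $X(B)$ and is defined for all $t\ge0$. By (5),

$$
\frac{d}{dt}\,\tfrac12\|b\|^2=-\|\nabla_xE\|^2\le-\frac{\|b\|^2}{\kappa^2},
$$

so $\|b(t)\|\le Re^{-t/\kappa^2}$. Finally, the mean value inequality on $B$ gives $\|X(b(t))-X(0)\|\le\kappa\|b(t)\|$. $\square$

This completes the proof of the main theorem. The next two remarks are not needed for it.

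**Remark 1 (Weaker hypotheses).** Contractivity was used only for $f_b$. The proof is therefore unchanged if the layers have Lipschitz constants $q_i$ with $q_1\cdots q_L<1$, even when some of them expand. The decoder may also read several nodes of the loop, as in the dual readout of [1].

**Remark 2 (An explicit rate).** Subtracting (2) for two error vectors gives $\|\Delta x_i\|\le q\|\Delta x_{i-1}\|+\|\Delta b_i\|$. Taking the Euclidean norm over $1\le i\le L$ yields

$$
(1-q)\|\Delta x_{\rm loop}\|\le\|\Delta b_{\rm loop}\|.
$$

When one error vector is zero, this is the growth estimate of [1, Proposition 1]. If $d$ is $D$-Lipschitz, then $\|\Delta x\|\le\|(\Delta x_{\rm loop},\Delta b_{\mathcal O})\|+D\|\Delta x_{\rm loop}\|$. Hence $\kappa\le(1+D)/(1-q)$, independently of $L$ and of the initialization.

### A.3 Learning

Learning needs the coordinates only near the equilibrium, so contractivity can be dropped. Let the layers and the decoder be $C^k$ jointly in parameters and states, and let $C$ be $C^k$, with $k\ge2$. Let $x^*$ be a zero-energy state at the parameter $\theta$, with $I-J_f(x_L^*)$ invertible. Under Assumption 1, the state of Theorem 3 has this property.

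Apply the implicit function theorem to $z-f_b(z)=0$ as in Lemma 1, with the parameters as further variables. It gives a $C^k$ map $X(\theta',b)$, defined near $(\theta,0)$, such that

$$
X(\theta,0)=x^*,\qquad \varepsilon\big(\theta',X(\theta',b)\big)=b.
$$

So $\partial_bX$ is invertible, $b$ is a coordinate system near $x^*$, and (4) holds near $(\theta,0)$. Set $\mathcal L(\theta',b)=C(X(\theta',b))$. By construction, $X(\theta',0)$ is both a free equilibrium and the state of the DEQ. Hence $\mathcal L(\theta',0)$ is their common loss $\mathcal L(\theta')$.

**Theorem 4 (Formal version of Theorem 2).** *In this setting, for small $|\beta|$, the function $F_\beta$ has exactly one stationary point $x^\beta=X(\theta,b^\beta)$ in a fixed neighborhood of $x^*$. The map $\beta\mapsto b^\beta$ is $C^{k-1}$, with $b^0=0$, and for $\beta\ne0$,*

$$
G_{\rm EP}(\beta)=\nabla_\theta\mathcal L(\theta,b^\beta), \tag{6}
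$$

*where the derivative is taken at fixed $b$. Consequently, $G_{\rm EP}(\beta)=\nabla_\theta\mathcal L(\theta)+O(\beta)$. If $k\ge3$, then $G^{\rm c}_{\rm EP}(\beta)=\nabla_\theta\mathcal L(\theta)+O(\beta^2)$.*

*Proof.* *The nudged state.* In error coordinates, $F_\beta$ equals $\frac12\|b\|^2+\beta\mathcal L(\theta,b)$. Its stationary points solve $b+\beta\nabla_b\mathcal L(\theta,b)=0$. At $\beta=0$ the left side is $b$, so the implicit function theorem gives the branch $b^\beta$.

*The identity.* Differentiating (4) in the parameters gives

$$
\partial_\theta E=-(\partial_\theta X)^\top\nabla_xE .
$$

At $x^\beta$ we have $\nabla_xE=-\beta\nabla_xC$, so

$$
\partial_\theta E(\theta,x^\beta)=\beta\,(\partial_\theta X)^\top\nabla_xC=\beta\,\nabla_\theta\mathcal L(\theta,b^\beta).
$$

This vanishes at $\beta=0$, and (6) follows.

*The bias.* The right side of (6) is a $C^{k-1}$ function of $\beta$, equal to $\nabla_\theta\mathcal L(\theta)$ at zero. Taylor's theorem gives both estimates, since averaging over $\pm\beta$ cancels the linear term. $\square$

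**Remark 3 (Relaxation finds this branch).** Let $\Phi(b)=\frac12\|b\|^2+\beta\mathcal L(\theta,b)$, let $B$ be a small closed ball around $0$, and let $\kappa=\max_B\|\partial_bX\|$. For small $|\beta|$, we have $b^\beta\in B$, $\nabla^2\Phi\succeq\frac12I$ on $B$, and $\Phi>\Phi(0)$ on the boundary of $B$. So the gradient flow of $F_\beta$ from $x^*$ keeps its errors in $B$. Along it, strong convexity shows that $h=\Phi(b)-\Phi(b^\beta)$ satisfies

$$
\tfrac14\|b-b^\beta\|^2\le h\le\|\nabla\Phi\|^2\le\kappa^2\|\nabla_xF_\beta\|^2=-\kappa^2\dot h .
$$

The flow therefore converges to $x^\beta$.

### A.4 General energies and truncated phases

Theorems 1 and 2 are now proved. The formal learning statement in [1] also contains a criterion for a positive Hessian, and clauses valid for any energy with a nondegenerate minimum. We include them so that every clause is covered, and claim no novelty here. The proof of Proposition 2(1) is the argument of [5], and the other proofs follow [1].

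Write $H=\nabla_x^2E(\theta,x^*)$ and $g(x)=\partial_\theta E(\theta,x)$.

**Proposition 1 (Nondegeneracy).** *If the maps are $C^2$ and $x^*$ has zero energy, then $H\succ0$ if and only if $I-J_f(x^*_L)$ is invertible.*

*Proof.* Since the errors vanish, $H=J_\varepsilon^\top J_\varepsilon$. The equation $J_\varepsilon v=0$ says that $v_i=J_{\phi_i}v_{i-1}$ for all $i$ and $v_{\mathcal O}=J_dv_L$. It has a nonzero solution exactly when $v_L=J_fv_L$ does. $\square$

**Proposition 2 (General energies).** *Let $E$ be any function that is $C^k$ near $(\theta,x^*)$, and let $C$ be $C^k$ near $x^*$, with $k\ge2$. Suppose that $x^*$ is stationary and that $\lambda=\lambda_{\min}(H)>0$. Let $\mathcal L$ be the cost along the branch of stationary points through $x^*$.*

1. *The nudged equilibria near $x^*$ form a $C^{k-1}$ branch, and $G_{\rm EP}(\beta)\to\nabla_\theta\mathcal L$. The error is $O(\beta)$ if $k\ge3$. The error of the centered estimator is $O(\beta^2)$ if $k\ge4$.*
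2. *There are $\delta,\beta_0>0$ and $M<\infty$ such that, whenever $|\beta|<\beta_0$ and $\|\tilde x^\beta-x^*\|\le\delta$,*
$$
\|g(\tilde x^\beta)-g(x^\beta)\|\le\frac{4M}{\lambda}\,r_\beta,\qquad r_\beta:=\|\nabla_xF_\beta(\tilde x^\beta)\|.
$$
*Hence using such approximate states changes $G_{\rm EP}$ by at most $4M(r_0+r_\beta)/(\lambda|\beta|)$, and $G^{\rm c}_{\rm EP}$ by at most $2M(r_\beta+r_{-\beta})/(\lambda|\beta|)$. At a zero-energy state of (1), $g(x^*)=0$, so the free term and $r_0$ may both be dropped.*
3. *If $k\ge4$ and $\|H\tilde v+\nabla_xC(x^*)\|\le r$, then the centered estimator evaluated at $x^*\pm\beta\tilde v$ is within $Mr/\lambda+O(\beta^2)$ of $\nabla_\theta\mathcal L$.*

*Proof.* (1) The implicit function theorem gives a locally unique $C^{k-1}$ family $x(\theta',\beta)$ of stationary points of $F_\beta$. Let $V(\theta',\beta)$ be the value of $F_\beta$ there. By stationarity, $\nabla_\theta V=\partial_\theta E$ and $\partial_\beta V=C$ along this family. Both are $C^1$, so the mixed derivatives of $V$ agree:

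$$
\frac{d}{d\beta}g(x^\beta)\Big|_{\beta=0}=\nabla_\theta\mathcal L .
$$

Taylor's theorem for the $C^{k-1}$ function $\beta\mapsto g(x^\beta)$ gives the two orders.

(2) Choose $\delta$ and $\beta_0$ so that, for $|\beta|<\beta_0$, the closed $\delta$-ball around $x^*$ contains $x^\beta$, and $\nabla_x^2F_\beta\succeq\frac\lambda4I$ on it. Strong convexity gives $\|\tilde x^\beta-x^\beta\|\le4r_\beta/\lambda$. Take $M$ to be the maximum of $\|J_g\|$ on the ball. The bounds on the estimators follow by the triangle inequality.

(3) Differentiating $\nabla_xF_\beta(x^\beta)=0$ at $\beta=0$ shows that the branch has velocity $v=-H^{-1}\nabla_xC(x^*)$. By (1), $\nabla_\theta\mathcal L=J_g(x^*)v$. The estimator equals $J_g(x^*)\tilde v+O(\beta^2)$, and $\|\tilde v-v\|\le r/\lambda$. $\square$

In the setting of Section A.3, local uniqueness identifies the stationary branch of Proposition 2 with $X(\theta',0)$, so the two definitions of $\mathcal L$ agree.
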